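\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\mc{\mathcal}
\def\R{\mathbb{R}}
\def\ve{\varepsilon}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}
\title{\Large\bf Anytime-Feasible Allocation of Resources Over Saturated Links,
Within a Logarithmic Time Factor of the Best Schedule at Every Deadline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anytime-feasible allocation dynamics can be stopped at any moment without
violating the resource constraint. This paper asks how good the allocation is at
that moment. We consider $n$ agents with convex costs that exchange one divisible
resource, in continuous time, over undirected links of limited capacity. We add an
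anchoring term to the signum dynamics and prove that, on every fixed connected
network, its cost at time $R\tau$ is at most the least cost that a central planner
can reach by time $\tau$. This holds for all deadlines $\tau$ at once, with no error
term, and allows nonsmooth costs and hard box constraints. The factor $R$ is
independent of the costs and the initial state. For a suitable anchoring gain it is
$O(\min\{n,\log(1+\Lambda)\})$, where $\Lambda$ is the ratio of the largest to the
smallest cut capacity, and hence $O(\log n)$ for equal capacities. In the worst case
this order is optimal among sign-preserving dynamics, which never send resource
towards a higher marginal cost, even if they are computed centrally. Over switching
networks in which each link recurs with comparable capacity in every time window, a
logarithmic guarantee persists up to an additive term set by the variation of the
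marginal costs within a window. Some such term is shown to be necessary for
sign-preserving dynamics.
\end{abstract}

\section{Introduction}\label{sec_intro}
Economic dispatch, load balancing and related tasks require a network of agents to
solve
\begin{equation}\label{eq_dra}
\min_x\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n x_i=K,
\end{equation}
where only agent $i$ knows the convex cost $f_i$. Center-free and Laplacian-gradient
solutions \cite{ho,xiao,cherukuri,doan} move resource along each link from the
higher to the lower marginal cost, so the constraint holds at all times.
Doostmohammadian et al.\ \cite{source} insert sign-preserving nonlinearities in these
dynamics, to speed them up and to model saturation and quantization over switching
networks. See \cite{accel,wu} for later anytime-feasible designs.

This raises the question of how fast a sign-preserving dynamics can be. In
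continuous time one can always raise the gains, so we bound the transfer rates, as
saturation does. There is then a natural benchmark: the least cost $F_\tau$ that a
planner who knows everything can reach by time $\tau$, from the same state and over
the same links. Since an anytime-feasible dynamics may be stopped at any moment, it
should be compared with the whole curve $\tau\mapsto F_\tau$.

The available rates make no such comparison. They are worst-case bounds in terms of
the network size, a spectral gap or a condition number \cite{xiao,doan}, or in terms
of the initial range, as for signum consensus \cite{li} and local load balancing
\cite{ghosh}. Three lines of work come closer. On a ring, a local rule balances any
token distribution in $4\,\mathrm{OPT}+n$ steps \cite{gehrke}. For identical
quadratic costs, the planner's optimum is the total variation regularization of the
initial state and the signum dynamics is the total variation flow; on general graphs
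the flow is never ahead and the two can differ \cite{kirisits}. Finally, schedules
that are exactly or approximately optimal at every deadline are studied in network
evacuation \cite{hajek,gross}, where they are obtained by solving flow problems. We
borrow the measure of approximation in time from \cite{gross}.

\textbf{Contributions:} We determine the order of the best worst-case factor by which
a sign-preserving dynamics can follow $F_\tau$, and attain it with a local
first-order law.
(i) On fixed connected networks, for convex costs with box constraints or superlinear
growth, the proposed dynamics satisfies $F(x(R\tau))\le F_\tau$ for all $\tau>0$
(Theorem~\ref{thm_fixed}). For equal capacities one can take $R=22\ln n$, and for
arbitrary capacities $R=80n$. No smoothness or condition number enters.
(ii) For suitable smooth strongly convex costs, every sign-preserving trajectory
loses a factor $\Omega(\log n)$ on a binary tree and $\Omega(n)$ on a weighted path
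(Theorem~\ref{thm_lower}).
(iii) If each link recurs with comparable capacity in every window, the guarantee
extends to switching networks that need never be connected, with an additive term
(Theorem~\ref{thm_switch}). On a switching path the resulting price accuracy is
optimal up to a logarithmic factor among sign-preserving dynamics
(Proposition~\ref{prop_switch}).

The anchoring term is known from the continuous-time form of Halpern's iteration for
monotone inclusions \cite{suh}. The dynamics can also be read as a continuous
conditional gradient method \cite{jacimovic} on a growing set of flows. The
decomposition into level sets is standard in total variation problems
\cite{chambolle}. To our knowledge, the comparison with the planner at every deadline
and its matching lower bound are new.

\textbf{Paper organization:} The model and two lemmas are in Section~\ref{sec_prob}.
The dynamics is introduced in Section~\ref{sec_sol} and analyzed in
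Section~\ref{sec_conv}. Section~\ref{sec_ex} gives the lower bounds, and
Section~\ref{sec_end} discusses what remains open.

\section{Problem Formulation}\label{sec_prob}
\subsection{Problem Statement}
\begin{ass}\label{ass_cost}
Each $f_i$ is convex and continuous on a closed interval $X_i$ and equals $+\infty$
outside it. If $X_i$ is unbounded, $f_i(s)/|s|\to\infty$ as $|s|\to\infty$. The
initial state $x^0$ satisfies $\sum_i x_i^0=K$ and $\partial f_i(x_i^0)\ne\emptyset$
for all $i$.
\end{ass}
This assumption is in force throughout. The $n\ge2$ agents are the nodes of a
connected undirected graph $(\mc V,\mc E)$. Link $\{i,j\}$ has a bounded measurable
capacity $w_{ij}(t)=w_{ji}(t)\ge0$, which is zero while the link is down. Put
$W_{ij}(t)=\int_0^t w_{ij}$. The network is \emph{fixed} if $w_{ij}\equiv c_{ij}>0$
on $\mc E$.

\begin{defn}
A \emph{trajectory} consists of measurable flows $u_{ij}=-u_{ji}$ with
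$|u_{ij}|\le w_{ij}$, the states
\begin{equation}\label{eq_state}
x_i(t)=x_i^0-\sum_j y_{ij}(t),\qquad y_{ij}(t)=\int_0^t u_{ij},
\end{equation}
and measurable \emph{prices} $p_i(t)\in\partial f_i(x_i(t))$, defined for almost
every (a.e.) $t$. It is \emph{sign-preserving} if $u_{ij}(p_i-p_j)\ge0$ a.e.\ on
every link.
\end{defn}
Every trajectory is anytime feasible: $\sum_i x_i(t)=K$ and $x_i(t)\in X_i$ for all
$t$. No restriction is placed on how the flows are computed.

\begin{defn}
Let $\mc Z_\tau$ be the set of $z\in\prod_iX_i$ of the form
$z_i=x_i^0-\sum_j y^*_{ij}$, with $y^*_{ij}=-y^*_{ji}$ and
$|y^*_{ij}|\le W_{ij}(\tau)$. Let $F_\tau=\min_{\mc Z_\tau}F$. A trajectory has
\emph{anytime ratio} $R$ if
\[
F(x(t))\le F_\tau\quad\text{for all }\tau>0\text{ and }t\ge R\tau .
\]
\end{defn}
The set $\mc Z_\tau$ contains every allocation reachable by time $\tau$. In
particular, ratio $R$ implies that \eqref{eq_dra} is solved exactly within $R$ times
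the minimum possible time.

For $S\subseteq\mc V$ write $x(S)=\sum_{i\in S}x_i$ and
$y(\partial S)=\sum_{i\in S,\,j\notin S}y_{ij}$, and likewise for other node and link
quantities. Let $c_{\min}$ and $c_{\max}$ be the least and greatest values of
$c(\partial S)$ over $\emptyset\ne S\ne\mc V$, and put
$\Lambda=c_{\max}/c_{\min}$. For equal capacities, $1+\Lambda\le n^2$.
Table~\ref{tab} summarizes the results for fixed networks.

\begin{table}[t]
\centering
\caption{Worst-case anytime ratio on fixed networks.}\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Dynamics & Equal capacities & Any capacities\\ \hline
Static nonlinearity \eqref{eq_static} & $\Omega(\log n)$ & $\Omega(1.44^n)$\\ \hline
Any sign-preserving & $\Omega(\log n)$ & $\Omega(n)$\\ \hline
Proposed \eqref{eq_sol} & $O(\log n)$ & $O(n)$\\ \hline
\end{tabular}
\end{table}

\begin{rem}
Ramp limits $|\dot x_i|\le r_i$ are a special case of this model. Attach the links of
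agent $i$ to a new node with box $\{0\}$, and join that node to $i$ by a link of
capacity $r_i$. On the enlarged network, both the dynamics and the planner obey the
link, ramp and box limits.
\end{rem}

\subsection{Preliminary Definitions and Lemmas}
Call a level $\lambda\in\R$ \emph{regular} if each function $f_i(s)-\lambda s$ has a
unique minimizer $\xi_i^\lambda$. All but countably many levels are regular, and
$\xi_i^\lambda$ is nondecreasing in $\lambda$. The resource held above level
$\lambda$ is
\begin{equation}\label{eq_phi}
\Phi_\lambda(x)=\sum_i(x_i-\xi_i^\lambda)^+
=\max_{S\subseteq\mc V}\big(x(S)-\xi^\lambda(S)\big).
\end{equation}

\begin{lem}\label{lem_layer}
If $x,z\in\prod_iX_i$ have the same sum, then
\[
F(x)-F(z)=\int_\R\big(\Phi_\lambda(x)-\Phi_\lambda(z)\big)\,d\lambda .
\]
\end{lem}
\begin{proof}
For a.e.\ $s\in X_i$ we have
$f_i'(s)=\int_\R(1_{f_i'(s)>\lambda}-1_{\lambda<0})\,d\lambda$. For regular
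$\lambda$, the condition $f_i'(s)>\lambda$ means $s>\xi_i^\lambda$. Integrate from
$z_i$ to $x_i$. Since $f_i'$ is integrable there, Fubini's theorem shows that
$f_i(x_i)-f_i(z_i)$ is the integral over $\lambda$ of
\[
(x_i-\xi_i^\lambda)^+-(z_i-\xi_i^\lambda)^+-(x_i-z_i)1_{\lambda<0}.
\]
The last terms cancel in the sum over $i$.
\end{proof}

\begin{lem}\label{lem_cut}
Fix a trajectory, a regular level $\lambda$ and $z\in\mc Z_\tau$. Put
$\Delta_\lambda(t)=\Phi_\lambda(x(t))-\Phi_\lambda(z)$. For a.e.\ $t$, the set
$S=\{i:p_i(t)>\lambda\}$ attains the maximum in \eqref{eq_phi}, and
\begin{equation}\label{eq_der}
\dot\Delta_\lambda=\tfrac{d}{dt}\Phi_\lambda(x(t))=-u(\partial S).
\end{equation}
If $W_{ij}(\tau)\le\theta c_{ij}$ on every link, then at any time and for any
maximizing set $S$,
\begin{equation}\label{eq_gap}
\Delta_\lambda\le\theta\,c(\partial S)-y(\partial S).
\end{equation}
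Along a sign-preserving trajectory, $\Phi_\lambda(x(t))$ and $F(x(t))$ are
nonincreasing.
\end{lem}
\begin{proof}
By monotonicity of $\partial f_i$ and regularity, $p_i>\lambda$ gives
$x_i\ge\xi_i^\lambda$, and $p_i\le\lambda$ gives $x_i\le\xi_i^\lambda$. So $S$ is a
maximizer. With $S$ frozen, the Lipschitz function
$\Phi_\lambda(x)-x(S)+\xi^\lambda(S)$ of time is nonnegative and vanishes at $t$. Its
derivative at $t$ is therefore zero when it exists, which gives \eqref{eq_der}.
Next, $\Phi_\lambda(z)\ge z(S)-\xi^\lambda(S)$, so
$\Delta_\lambda\le x(S)-z(S)=y^*(\partial S)-y(\partial S)$. This gives
\eqref{eq_gap}. Finally, sign preservation implies $u(\partial S)\ge0$, and
Lemma~\ref{lem_layer} transfers the monotonicity to $F$.
\end{proof}
Two consequences of \eqref{eq_gap} are used repeatedly:
$\Delta_\lambda(0)\le\theta c_{\max}$, and $\Delta_\lambda>0$ forces
$\emptyset\ne S\ne\mc V$.

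\section{The Proposed Solution}\label{sec_sol}
Without quantization, the saturated laws in \cite{source} have the static form
\begin{equation}\label{eq_static}
u_{ij}=w_{ij}\,g(p_i-p_j),
\end{equation}
with $g$ odd, nondecreasing and $|g|\le1$. The signum function gives the steepest
instantaneous descent. However, it pushes resource into poorly connected regions at
full rate, and taking that resource back is as slow as sending it. These delays
compound (Proposition~\ref{prop_static}). We therefore let each link advance slowly
and reverse quickly. For a gain $a>0$, consider
\begin{equation}\label{eq_sol}
\dot y_{ij}=w_{ij}\Big(\frac{\sigma_{ij}}2-a\,\frac{y_{ij}}{W_{ij}}\Big),
\quad \sigma_{ij}\in\Sgn(p_i-p_j).
\end{equation}
Here $y(0)=0$, $\sigma_{ij}=-\sigma_{ji}$, $\Sgn(0)=[-1,1]$, and $y_{ij}/W_{ij}$ is
read as $0$ while $W_{ij}=0$. A \emph{solution} is a locally absolutely continuous
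$y$ that satisfies \eqref{eq_sol} a.e., for some measurable $\sigma$ and
$p_i\in\partial f_i(x_i)$, with $x$ as in \eqref{eq_state}.

A link needs only the sign of a price difference and its own totals $y_{ij}$ and
$W_{ij}$. On a fixed network even these totals can be eliminated:
\begin{equation}\label{eq_node}
\dot x_i=-\frac12\sum_jc_{ij}\sigma_{ij}-\frac at\,(x_i-x_i^0).
\end{equation}
For identical quadratic costs, \eqref{eq_node} is the anchor equation of \cite{suh}
for the subdifferential of the graph total variation.

\begin{lem}\label{lem_feas}
Every solution of \eqref{eq_sol} is a sign-preserving trajectory, and hence anytime
feasible. Moreover,
\begin{equation}\label{eq_budget}
|y_{ij}|\le\frac{W_{ij}}{2(a+1)},\qquad
u_{ij}\ge\frac{w_{ij}}{2(a+1)}\ \text{ if }p_i>p_j .
\end{equation}
\end{lem}
\begin{proof}
Drop the link index. Integrating $\frac d{dt}(W^ay)=\frac12W^aw\sigma$ gives
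\begin{equation}\label{eq_int}
y(t)=\frac1{2W(t)^a}\int_0^tW^aw\,\sigma\,ds\quad\text{if }W(t)>0 .
\end{equation}
This yields the first bound. Hence $|ay/W|\le\frac12-\frac1{2(a+1)}$, which gives
$|u|\le w$ and the second bound.
\end{proof}

\begin{lem}\label{lem_exist}
Dynamics \eqref{eq_sol} has a solution on $[0,\infty)$.
\end{lem}
\begin{proof}
We follow the usual method for doubly nonlinear inclusions \cite{colli}. Orient the
links and write $d_e=p_i-p_j$ for $e=(i,j)$. Let $\mc B$ be the unit ball of
$L^\infty(0,\infty)^{\mc E}$, which is compact and metrizable in the weak$^*$
topology. Formula \eqref{eq_int} maps $\mc B$ to equi-Lipschitz functions, and turns
weak$^*$ convergence into locally uniform convergence.

Suppose first that the costs are differentiable on $\R$. Each $\sigma\in\mc B$
determines $y$, $x$ and $d$. Assign to it the set of $\sigma'\in\mc B$ with
$\sigma_e'd_e=|d_e|$ a.e. This map has nonempty convex values and a closed graph. By
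the Kakutani--Fan--Glicksberg theorem it has a fixed point, which is a solution. Its
prices stay in their initial range. Indeed, by Lemma~\ref{lem_cut} both
$\sum_i(x_i-\xi_i^\lambda)^+$ and $\sum_i(\xi_i^\lambda-x_i)^+$, which differ by a
constant, stay zero if they start at zero.

In general, apply this to the Moreau envelopes $f_i^\ve$. Their derivatives at
$x_i^0$ are bounded uniformly in $\ve$, because $\partial f_i(x_i^0)\neq\emptyset$.
Along a sequence $\ve\to0$, we thus have $\sigma^\ve\to\sigma$ and $p^\ve\to p$
weakly$^*$, and $y^\ve\to y$ locally uniformly, with $y$ given by \eqref{eq_int}.
Since $p^\ve\in\partial F(x^\ve-\ve p^\ve)$, maximal monotonicity gives
$p\in\partial F(x)$ a.e. For each $T$,
\[
F^\ve(x^\ve(T))-F^\ve(x^0)
=-\!\int_0^T\!\sum_ew_e\Big(\frac{|d_e^\ve|}2-\frac{ay_e^\ve}{W_e}d_e^\ve\Big).
\]
Here $y_e^\ve/W_e$ converges pointwise and boundedly. Lower semicontinuity gives
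\[
F(x(T))-F(x^0)\le-\int_0^T\sum_ew_e\Big(\frac{|d_e|}2-\frac{ay_e}{W_e}d_e\Big).
\]
For Lipschitz $x$ and bounded $p\in\partial F(x)$, the function $F(x(t))$ is
absolutely continuous with derivative $p^\top\dot x$ \cite[Lemme~3.3]{brezis}. So the
left side equals the right side with $\sigma_ed_e$ in place of $|d_e|$. Hence
$\sigma_ed_e=|d_e|$ a.e.\ where $w_e>0$. Elsewhere $\sigma_e$ can be redefined freely.
\end{proof}
Uniqueness is not needed, since the results below hold for every solution.

\section{Convergence Analysis}\label{sec_conv}
We begin with fixed networks, where the comparison with the planner has no error
term, and then turn to switching networks.

\begin{theorem}\label{thm_fixed}
Let Assumption~\ref{ass_cost} hold and the network be fixed. Every solution of
\eqref{eq_sol} has anytime ratio
\[
\text{(i) } R=4a(1+\Lambda)^{1/a},\qquad
\text{(ii) } R=8a\ \text{ if }a\ge10n .
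\]
In particular, $a=\ln(1+\Lambda)$ gives $R=4e\ln(1+\Lambda)$, and $a=10n$ gives
$R=80n$. For equal capacities, $a=2\ln n$ gives $R\le22\ln n$.
\end{theorem}
\begin{proof}
Fix $\tau>0$, $z\in\mc Z_\tau$ and a regular $\lambda$, and write
$\Delta=\Delta_\lambda$. By Lemmas~\ref{lem_layer} and~\ref{lem_cut} it suffices to
show $\Delta(R\tau)\le0$. Suppose not. Then $\Delta>0$ on $[0,R\tau]$, so
$S=\{i:p_i>\lambda\}$ is nonempty and proper for a.e.\ such $t$. Every link leaving
$S$ has $\sigma_{ij}=1$. From \eqref{eq_der}, and \eqref{eq_gap} with $\theta=\tau$,
\begin{align}
-\dot\Delta&=\frac12c(\partial S)-\frac at\,y(\partial S)\nonumber\\
&\ge\frac at\Big(\Delta+\Big(\frac t{2a}-\tau\Big)c(\partial S)\Big).\label{eq_key}
\end{align}

(i) For $t\ge4a\tau$, \eqref{eq_key} gives
$-\dot\Delta\ge\frac at(\Delta+\tau c_{\min})$. Thus $t^a(\Delta+\tau c_{\min})$ is
nonincreasing on $[4a\tau,R\tau]$. Since $\Delta\le\Delta(0)\le\tau c_{\max}$,
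\[
\Delta(R\tau)+\tau c_{\min}\le\frac{\tau(c_{\max}+c_{\min})}{1+\Lambda}
=\tau c_{\min},
\]
a contradiction.

(ii) On $[4a\tau,8a\tau]$, \eqref{eq_key} gives $-\dot\Delta\ge c(\partial S)/4$,
while \eqref{eq_gap} and \eqref{eq_budget} give $\Delta\le5\tau c(\partial S)$. Let
$0=v_0<v_1<\dots<v_N$ be the distinct cut capacities, and let $\kappa(v)=v_l$ for
$v\in(v_{l-1},v_l]$. Then $v=\Delta/(5\tau)$ satisfies
$-\dot v\ge\kappa(v)/(20\tau)$. Dividing by $\kappa(v)$ and integrating,
\begin{equation}\label{eq_H}
\frac a5\le\int_0^{c_{\max}}\frac{dv}{\kappa(v)}
=\sum_{l=1}^N\frac{v_l-v_{l-1}}{v_l}=:H .
\end{equation}
To bound $H$, view the capacities as conductances and let $\varrho_e$ be the
effective resistance between the ends of $e$. Foster's theorem \cite{foster} states
that $\sum_ec_e\varrho_e=n-1$. If $e$ crosses a cut of capacity $v_l$, then shorting
each side of the cut shows $\varrho_e\ge1/v_l$. Hence
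$v_l\le\sum_{e:\,v_l\ge1/\varrho_e}c_e$, and
\[
H\le\sum_ec_e\!\!\sum_{l:\,v_l\ge1/\varrho_e}\!\!\frac{v_l-v_{l-1}}{v_l^2}
\le\sum_e2c_e\varrho_e=2(n-1).
\]
Here the first term of the inner sum is at most $\varrho_e$, and the others add up to
at most $\int_{1/\varrho_e}^\infty v^{-2}dv=\varrho_e$. So \eqref{eq_H} contradicts
$a\ge10n$.
\end{proof}
The proof gives $\Phi_\lambda(x(t))\le\Phi_\lambda(z)$ at every regular level. For
identical quadratic costs this says that $x(R\tau)$ is majorized by every
$z\in\mc Z_\tau$. It is then at least as close to the average as $z$ in every
$\ell_p$ norm.

\begin{rem}[Quantized links]\label{rem_q}
The logarithmic quantizer $Q$ of \cite{source} is nondecreasing and satisfies
$e^{-\rho/2}\le Q(s)/s\le e^{\rho/2}$ for $s\ne0$. A primitive $\tilde f_i$ of
$Q\circ f_i'$ on $X_i$ again satisfies Assumption~\ref{ass_cost}. We define the
quantized dynamics as \eqref{eq_sol} for the costs $\tilde f_i$, which fills in the
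jumps of the quantized prices. Theorem~\ref{thm_fixed} then gives, for $t\ge R\tau$
and $z\in\mc Z_\tau$,
\[
F(x(t))\le F(z)+\ve\|x(t)-z\|_1,
\]
where $\ve$ bounds $|Q\circ f_i'-f_i'|$ between $x_i(t)$ and $z_i$ for all $i$. If
each $f_i$ is nondecreasing on $X_i=[0,\overline m_i]$ with $f_i(0)=0$, take
$\tilde f_i(0)=0$. Then $e^{-\rho/2}f_i\le\tilde f_i\le e^{\rho/2}f_i$, and so
$F(x(t))\le e^\rho F_\tau$. An error of this kind also affects the quantized dynamics
of \cite{source}: any state whose prices lie in one quantization cell is an
equilibrium of it.
\end{rem}

For switching networks we use the following condition, and compute $\Lambda$ from its
constants $c_{ij}$.
\begin{ass}\label{ass_switch}
There are $B>0$, $\beta\ge1$ and $c_{ij}>0$ such that, for every link and every
integer $k\ge0$,
\[
Bc_{ij}\le\int_{kB}^{(k+1)B}w_{ij}\,dt\le\beta Bc_{ij}.
\]
\end{ass}
The network may be disconnected at every instant, and periodic switching gives
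$\beta=1$. The condition is stronger than the uniform connectivity of \cite{source},
because each link must recur.

\begin{theorem}\label{thm_switch}
Let Assumptions~\ref{ass_cost} and~\ref{ass_switch} hold, and let
$a\ge5\beta\ln(1+\Lambda)$ and $q\ge0$. Consider a sign-preserving trajectory that
obeys \eqref{eq_sol} on each link whenever $|p_i-p_j|>q$. (Solutions of
\eqref{eq_sol} qualify with $q=0$.) Suppose that during each window $[kB,(k+1)B]$ the
price $p_i$ stays in an interval of length $\delta_i>0$, and put
$D=\sum_i(\delta_i+q)$. Then for all $\tau>0$, $z\in\mc Z_\tau$ and
$t\ge9a\beta(\tau+B)$,
\begin{equation}\label{eq_switch}
F(x(t))\le F(z)+2D\,\|x(t)-z\|_1 .
\end{equation}
If the costs are differentiable on $\R$ and $\mc Z_\tau$ contains an optimizer $x^*$
of \eqref{eq_dra}, with common price $\lambda^*$, then also
$|f_i'(x_i(t))-\lambda^*|\le2D$ for all $i$.
\end{theorem}
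If each $f_i'$ is $L$-Lipschitz on $\R$, one can take
$\delta_i=L\beta B\sum_jc_{ij}$. Then $D$ depends on neither the initial state nor
the deadline.

\begin{proof}
Put $k_0=\lceil\tau/B\rceil$, $\theta=\beta k_0B$ and
$k_1=\lceil4a\beta k_0\rceil$. Then $W_e(\tau)\le\theta c_e$. Also
$2k_1B\le9a\beta(\tau+B)$, since $a>2$. We claim that every open interval $I$ of
length $2D$ contains a regular level $\mu$ with $\Delta_\mu(2k_1B)\le0$.

Call a level \emph{clean} in a window if its distance from each of the $n$ price
intervals exceeds $q/2$. The other levels have measure at most $D$. By averaging,
some regular $\mu\in I$ is clean in at least half of the windows
$k=k_1,\dots,2k_1-1$. Write $\Delta^k=\Delta_\mu(kB)$, and suppose $\Delta^{2k_1}>0$.

In such a clean window, $S=\{i:p_i>\mu\}$ is constant. By continuity it maximizes
\eqref{eq_phi} on the closed window, so it is nonempty and proper. On a link $e$
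leaving $S$ the price gap exceeds $q$. Hence \eqref{eq_sol} holds with $\sigma_e=1$,
and $u_e\ge0$. Let $y_e'$ be the value of $y_e$ at the end of the window. In the
window, $y_e\le y_e'$ and $kBc_e\le W_e\le2\beta k_1Bc_e$. Therefore
\[
u_e=\frac{aw_e}{W_e}\Big(\frac{W_e}{2a}-y_e\Big)^{\!+}
\ge\frac{aw_e}{2\beta k_1Bc_e}\big(2\theta c_e-y_e'\big)^+,
\]
where we used $kB\ge4a\theta$. Put $s=a/(2\beta k_1)\le1/8$. Integrate over the
window, sum over the cut and apply \eqref{eq_gap}:
\begin{align*}
\Delta^k-\Delta^{k+1}&\ge s\big(2\theta c(\partial S)-y'(\partial S)\big)\\
&\ge s\big(\Delta^{k+1}+\theta c_{\min}\big).
\end{align*}
So $\Delta^k+\theta c_{\min}$ shrinks by a factor of at least $1+s$ in each clean
window, and it never increases. It starts at no more than
$(1+\Lambda)\theta c_{\min}$. Since $\ln(1+s)\ge4s/5$, we have
$(1+s)^{k_1/2}\ge e^{a/(5\beta)}\ge1+\Lambda$. This forces $\Delta^{2k_1}\le0$, a
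contradiction, and the claim follows.

By monotonicity the claim also holds at time $t$. Each function
$\lambda\mapsto(x_i-\xi_i^\lambda)^+-(z_i-\xi_i^\lambda)^+$ is monotone, with
variation at most $|x_i-z_i|$. Thus $\lambda\mapsto\Delta_\lambda(t)$ has variation
at most $\|x(t)-z\|_1$. Partition $\R$ into intervals of length $2D$. On each of
them, $\Delta_\lambda(t)$ is at most its variation over that interval.
Lemma~\ref{lem_layer} now gives \eqref{eq_switch}.

For the last statement take $z=x^*$. The claim gives
$\mu\in(\lambda^*,\lambda^*+2D)$ with $\Phi_\mu(x(t))\le\Phi_\mu(x^*)=0$, so all
prices are at most $\mu$. It also gives $\mu\in(\lambda^*-2D,\lambda^*)$ with
$\Phi_\mu(x(t))\le K-\xi^\mu(\mc V)$. This forces $x_i(t)\ge\xi_i^\mu$ for all $i$, so
all prices are at least that level.
\end{proof}

\begin{rem}[Sampling]
Let the $f_i'$ be $L$-Lipschitz on $\R$, let $\sum_jw_{ij}\le\bar d$, and let links
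switch only at multiples of a sampling period $h$. A price gap changes by at most
$\omega=2Lh\bar d$ per period. If the sampled gap exceeds $\omega$ in magnitude, let
the link run \eqref{eq_sol} with the sampled sign for that period. Otherwise let it
idle. Idling preserves the first bound in \eqref{eq_budget}, so the trajectory is
sign-preserving, and Theorem~\ref{thm_switch} applies with $q=2\omega$. For example,
take $f_i(s)=s^2/2$, fixed unit capacities, $h=B=1$ and $a=10\ln n$. On any connected
graph, every load is then within $10n\bar d$ of the average after
$90(\mathrm{OPT}+1)\ln n$ rounds, where $\mathrm{OPT}$ is the minimum balancing time
of the given instance.
\end{rem}

Asymptotic optimality needs only persistent connectivity, as is familiar for
cut-balanced consensus \cite{hendrickx}.

\begin{theorem}\label{thm_conv}
Let Assumption~\ref{ass_cost} hold with costs differentiable on $\R$. If the links
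with $W_e(t)\to\infty$ connect $\mc V$, then along every solution of \eqref{eq_sol}
the cost $F(x(t))$ decreases to the optimal value of \eqref{eq_dra}.
\end{theorem}
\begin{proof}
Since $F$ is nonincreasing and coercive, the trajectory has a limit point $\bar x$.
It suffices to show that the prices at $\bar x$ agree. Otherwise, choose regular
levels $\lambda_1<\lambda_2<\lambda_3$ strictly between two consecutive distinct
prices, and let $S$ be the set of agents above them. Let $\eta>0$ be the least of the
numbers $\xi_i^{\lambda_2}-\xi_i^{\lambda_1}$ and
$\xi_i^{\lambda_3}-\xi_i^{\lambda_2}$. Choose $t_0$ with $x(t_0)$ so close to $\bar x$
that prices exceed $\lambda_3$ on $S$, prices are below $\lambda_1$ off $S$, and
$\Phi_{\lambda_2}(x(t_0))<\Phi_{\lambda_2}(\bar x)+\eta$.

Suppose there is a first time $t_1>t_0$ at which $x_i=\xi_i^{\lambda_2}$ for some
$i$. On $[t_0,t_1]$ we have $\Phi_{\lambda_2}=x(S)-\xi^{\lambda_2}(S)$, so $x(S)$
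falls by less than $\eta$. If $i\in S$, using $S\setminus\{i\}$ in \eqref{eq_phi}
gives $\Phi_{\lambda_3}(x(t_1))>\Phi_{\lambda_3}(x(t_0))$. If $i\notin S$, using
$S\cup\{i\}$ gives the same for $\lambda_1$. Both contradict Lemma~\ref{lem_cut}. So
$\lambda_2$ separates the prices on $S$ from the others forever. By
\eqref{eq_budget}, $x(S)\to-\infty$, which is impossible.
\end{proof}

\section{Worst-Case Examples}\label{sec_ex}
\subsection{A Limit for All Sign-Preserving Dynamics}
\begin{theorem}\label{thm_lower}
Let $\ell\ge1$. Consider either the complete binary tree of depth $\ell$ with unit
capacities, or the path on $\ell+1$ nodes with capacities $2^{-1},\dots,2^{-\ell}$.
There are strongly convex costs with Lipschitz derivatives, and an initial state,
such that $\mc Z_2$ contains the optimizer but no sign-preserving trajectory reaches
it by time $\ell/3$. Hence no such trajectory has anytime ratio $R\le\ell/6$.
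\end{theorem}
On the tree, $\ell=\log_2(n+1)-1$. On the path, $\ell=n-1=\log_2(1+\Lambda)$. So the
orders $\log n$, $n$ and $\log(1+\Lambda)$ in Theorem~\ref{thm_fixed} are all optimal
in the worst case.

\begin{proof}
Split the nodes into layers $V_0,\dots,V_\ell$. Here $V_0$ is the set of leaves of
the tree, or the end of the path with the largest capacity. For $k\ge1$, a node of
$V_k$ has total capacity $A_k$ towards $V_{k-1}$ and at most $A_k/2$ towards
$V_{k+1}$, where $A_k=2$ on the tree and $A_k=2^{-k}$ on the path. The totals
$C_k=|V_k|A_k$ halve from one layer to the next.

Let $x_i^0=A_k$ on $V_k$ for $k\ge1$, and spread $-\sum_kC_k$ evenly over $V_0$.
Sending $\sum_{j\ge k}C_j\le2C_k$ evenly from $V_k$ to $V_{k-1}$, for every $k$,
shows that $0\in\mc Z_2$.

Put $\mu_k=2(\ell-k)+1$ and choose $0<\eta<\min_kA_k/(4n)$. On $V_0$ let
$f_i(s)=s^2/2$. On $V_k$, $k\ge1$, let $f_i'$ interpolate linearly the points
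\[
(0,0),\ \ (A_k/4,\mu_k),\ \ (A_k,\mu_k+1),\ \ (A_k+\eta,2\ell+1),
\]
with slope one elsewhere. The unique optimizer is $x^*=0$. Each layer $V_k$ with
$k\ge2$ starts almost full, behind a layer with higher prices.

We show by induction on $k\ge1$ that $x_i>A_k/4$ for $i\in V_k$ and $t\le k/3$. Since
$|\dot x_i|\le3A_k/2$, it suffices to show $x_i>3A_k/4$ for $t\le(k-1)/3$. This is
clear for $k=1$. For $k\ge2$, put $\mu=\mu_{k-1}$, $U=V_k\cup\dots\cup V_\ell$ and
\[
\Psi=\sum_{i\in U}(\xi_i^\mu-x_i)^+ .
\]
As in Lemma~\ref{lem_cut}, $\dot\Psi=u(\partial T)$ a.e., where
$T=\{i\in U:p_i<\mu\}$. By the induction hypothesis, prices in $V_{k-1}$ exceed $\mu$
until time $(k-1)/3$. Until then, every neighbor of $T$ outside $T$ has price at
least $\mu$, so $\dot\Psi\le0$. On $U$ we have $x_i^0<\xi_i^\mu<x_i^0+\eta$, so
$\Psi\le n\eta$. Hence $x_i\ge A_k-n\eta>3A_k/4$ on $V_k$, which completes the
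induction. The case $k=\ell$ proves the theorem.
\end{proof}

\begin{rem}
The costs in this example are ill-conditioned, and the bound concerns sign-preserving
trajectories only. Without that restriction, a planner on a fixed network attains
ratio $6$ by doubling, as in \cite{gross}. It moves along segments through minimizers
of $F$ over $\mc Z_{2^k}$, $k\in\mathbb Z$, and reaches the $k$th by time
$3\cdot2^k$.
\end{rem}

\subsection{A Comparison with Static Nonlinearities}
The next example shows that no choice of $g$ can replace the anchoring term.
\begin{prop}\label{prop_static}
Consider the path $0,1,\dots,n-1$ with capacity $C_k=4^{-k}$ between $k-1$ and $k$.
For every $g$ in \eqref{eq_static}, with its jumps filled in, a ratio $R$ valid for
all costs and initial states satisfies $R\ge0.8\cdot1.44^{\,n-2}$. If $g$ is
continuous at $0$, no finite ratio is valid.
\end{prop}
\begin{proof}
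Take $f_0=0$ and $f_k(s)=\lambda_ks^+$ with $\lambda_1>\dots>\lambda_{n-1}>0$, on
boxes whose ends cannot be reached in the time considered. Let $x_1^0=C_1$ and all
other states be zero. Then $F_1=0$. Put $\gamma=g(0^+)$. For any $\gamma'>\gamma$, a
small $\lambda_1$ makes the flow on each link $k$ at most $\gamma'C_k$ in magnitude.
If $\gamma=0$, then $x_1$ stays positive for an arbitrarily long time.

Otherwise take $\gamma'=5\gamma/4$. By the capacity limits, $x_1>0$ before
$t_1=4/5$. Suppose $x_{k-1}>0$ on $(0,t_{k-1})$. During that time node $k$ gains at a
net rate of at least $(\gamma-\gamma'/4)C_k=\frac{11}{16}\gamma C_k$. Afterwards it
loses at a rate of at most $\frac54\gamma'C_k=\frac{25}{16}\gamma C_k$. So $x_k>0$ on
$(0,t_k)$ with $t_k=\frac{36}{25}t_{k-1}$, and $F(x(t))>0$ for $t<t_{n-1}$.
\end{proof}

\subsection{A Sparse Switching Network}
Take the path $1,\dots,n$ with $n\ge3$ and $f_i(s)=s^2/2$. Links $\{k,k+1\}$ with odd
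$k$ have capacity $2$ in the first half of each unit interval, and those with even $k$
in the second half. Otherwise they are down. Then $B=\beta=c_e=1$, and
Theorem~\ref{thm_switch} applies to \eqref{eq_sol} with $D=2n$.

\begin{prop}\label{prop_switch}
On this network, for each integer $\tau\ge1$ there is an initial state with
$x^*=0\in\mc Z_\tau$ from which every sign-preserving trajectory satisfies
\[
x_1(t)\ge\tau\sin(\pi/n)\cos^{\lceil2t\rceil}(\pi/n).
\]
\end{prop}
\begin{proof}
Put $P_k=x_1+\dots+x_k$ and start from $P_k=\tau\sin(\pi k/n)$, $0\le k\le n$. Since
$0\le P_k\le\tau$, we have $0\in\mc Z_\tau$. Initially $x_1\ge\dots\ge x_n$. In a
half-window the active pairs are isolated, and the squared difference within a pair
cannot increase. So this order persists. For an active link $k$ it gives
$P_k\ge(P_{k-1}+P_{k+1})/2$, while $P_{k\pm1}$ are frozen. Thus a bound
$P_k\ge A\sin(\pi k/n)$ for all $k$ survives a half-window with $A\cos(\pi/n)$ in
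place of $A$. Finally, $x_1=P_1$.
\end{proof}
So no sign-preserving dynamics, including the fixed-time nonlinearities of
\cite{source} once saturated, has a finite anytime ratio here. More precisely, let
$1\le R\le n^2/2$ and $\tau=\lfloor n^2/(2R)\rfloor$. At time $R(\tau+1)\le n^2$ the
price error is still $\Omega(n/R)$. Theorem~\ref{thm_switch} attains error $O(n)$ with
$R=O(\log n)$, so at that ratio its accuracy is optimal up to a logarithmic factor.

\section{Conclusion}\label{sec_end}
On fixed networks with saturated links, one anchoring term lets the signum dynamics
match the best centrally achievable cost at every deadline, after a slowdown
logarithmic in the ratio of cut capacities. In the worst case, no sign-preserving
dynamics improves on this order. With recurring links the guarantee survives
switching and sampling, up to an additive term. The gain requires an upper bound on
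$n$ or $\Lambda$ on fixed networks, and on $\Lambda$ and $\beta$ under switching. The
costs and the demand are assumed constant after the start. Comparable guarantees for
several coupled resources, and for switching networks whose links do not recur, are
left open.

\end{document}
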